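# A short convergence proof of the Newton-type methods for square inverse singular value problems with multiple and zero singular values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Hu, Li and Yao showed that a Newton-type method for the square inverse singular value problem converges locally and quadratically, in the root sense, even when the prescribed singular values are multiple or zero. They assume that the relative generalized Jacobians at the solution are nonsingular and that the initial matrix has distinct positive singular values. We give a short, self-contained proof under the same assumptions. It follows a single residual matrix and uses no perturbation theory for singular vectors. The superlinear convergence of the inexact method follows from the same argument.

**Keywords.** Inverse singular value problem, Newton-type method, Cayley transform, root-convergence

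**AMS subject classification.** 65F18, 65F10, 15A18

## 1 Introduction

Let $A_0,\dots,A_n\in\mathbb R^{n\times n}$, and put

$$A(\mathbf c):=A_0+\sum_{j=1}^n c_jA_j,\qquad \mathbf c\in\mathbb R^n .$$

Write $\boldsymbol\sigma(M)=(\sigma_1(M),\dots,\sigma_n(M))^T$ for the singular values of a matrix $M$ in nonincreasing order. Given $\boldsymbol\sigma^*=(\sigma_1^*,\dots,\sigma_n^*)^T$ with $\sigma_1^*\ge\dots\ge\sigma_n^*\ge0$, the square inverse singular value problem (ISVP) asks for a solution $\mathbf c^*$ of

$$\mathbf f(\mathbf c):=\boldsymbol\sigma(A(\mathbf c))-\boldsymbol\sigma^*=\mathbf 0. \tag{1.1}$$

Chu [4] introduced this problem, together with a Newton-type method related to that of Friedland, Nocedal and Overton [6] for inverse eigenvalue problems. The method updates approximate singular vector matrices $U_k,V_k$ by Cayley transforms. For distinct positive $\sigma_i^*$, its quadratic root-convergence was proved in [1, 3], and an inexact version was analysed in [2].

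Multiple and zero singular values are harder to treat, because $\mathbf f$ need not be differentiable at $\mathbf c^*$ and the singular vectors need not be continuous there. Shen, Hu, Li and Yao [10] adapted the method to the pattern

$$\sigma_1^*=\dots=\sigma_s^*>\sigma_{s+1}^*>\dots>\sigma_{n-t}^*>\sigma_{n-t+1}^*=\dots=\sigma_n^*=0. \tag{1.2}$$

Their main result, [10, Theorem 3.1], is local quadratic root-convergence when the relative generalized Jacobians at $\mathbf c^*$ are nonsingular and $A(\mathbf c^0)$ has distinct positive singular values. Their proof constructs reference singular vectors by projections and QR factorizations. It then compares $U_k,V_k$ with these through matrix exponentials, using perturbation lemmas from [11].

The recent analyses that we have consulted also compare the iterates with exact singular vectors. For distinct positive singular values, Fan, Shen, Luo and Lou [5] use a nearest matrix of singular vectors. Yu, Wang, Shen and Li [13] study a globalized method that allows multiple and zero singular values. They work with the residual $A(\mathbf c)-U\Sigma^*V^T$, where $\Sigma^*:=\mathrm{Diag}(\boldsymbol\sigma^*)$. They relate it to the distance from the exact singular vectors by an error bound for the singular value decomposition. They also report an extension of the local method to the general case by Wang et al. (reference 27 of [13]). We know that work only from this report and cannot compare its proof with ours.

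The purpose of this paper is to prove the theorem of [10] without any such comparison. We follow only $\mathbf c^k-\mathbf c^*$ and the matrix

$$E_k:=U_k^TA(\mathbf c^*)V_k-\Sigma^* .$$

The matrices $\Sigma^*+E_k$ and $\Sigma^*$ have the same singular values. By an application of the Cauchy–Schwarz inequality, this forces certain entries and sums of entries of $E_k$ to be of second order. These are exactly the ones that a step of the method leaves uncorrected. Beyond elementary linear algebra and calculus, we use only Weyl's inequality and the smoothness of a simple eigenpair.

## 2 Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\mathbf B(\mathbf x,\delta)$ an open ball, $\mathbf e_i$ the $i$th coordinate vector, and $\mathrm{diag}(M)$ the vector of diagonal entries of $M$. Throughout, $\mathbf c^*$ solves (1.1). The multiplicities of the $\sigma_i^*$ are arbitrary, so (1.2) is included. Fix $g>0$ such that distinct elements of $\{0,\pm\sigma_1^*,\dots,\pm\sigma_n^*\}$ differ by at least $g$. Weyl's inequality [7, Corollary 8.6.2] states that

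$$|\sigma_i(M)-\sigma_i(N)|\le\|M-N\|\qquad\text{for all } M,\ N \text{ and } i. \tag{2.1}$$

The first lemma handles all multiple and zero singular values. Its proof applies a quadratic residual bound of the classical Kato–Temple kind (cf. [8]) to the Jordan–Wielandt matrix. Related second-order estimates express the strong semismoothness of eigenvalues [12].

**Lemma 2.1.** *Suppose that $\boldsymbol\sigma(\Sigma^*+E)=\boldsymbol\sigma^*$. Then:*

(i) *$|[E]_{ij}+[E]_{ji}|\le 2\|E\|^2/g$ if $\sigma_i^*=\sigma_j^*$, and in particular $|[E]_{ii}|\le\|E\|^2/g$;*

(ii) *$|[E]_{ij}|\le\|E\|^2/g$ if $\sigma_i^*=\sigma_j^*=0$.*

*Proof.* Put $\lambda:=\sigma_i^*=\sigma_j^*$ and

$$C:=\begin{bmatrix}-\lambda I&\Sigma^*+E\\ (\Sigma^*+E)^T&-\lambda I\end{bmatrix}.$$

This symmetric matrix has the eigenvalues $\pm\sigma_l^*-\lambda$, $1\le l\le n$. Each eigenvalue $\nu$ is zero or has modulus at least $g$, so $|\nu|\le\nu^2/g$. Expanding in an orthonormal eigenbasis and applying the Cauchy–Schwarz inequality, we get

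$$|\mathbf x^TC\mathbf y|\le\|C\mathbf x\|\,\|C\mathbf y\|/g\qquad\text{for all }\mathbf x,\mathbf y\in\mathbb R^{2n}.$$

For (i), take the stacked vectors $\mathbf x=(\mathbf e_i;\mathbf e_i)$ and $\mathbf y=(\mathbf e_j;\mathbf e_j)$. Then $C\mathbf x=(E\mathbf e_i;E^T\mathbf e_i)$ and $C\mathbf y=(E\mathbf e_j;E^T\mathbf e_j)$ have norm at most $\sqrt2\|E\|$, and $\mathbf x^TC\mathbf y=[E]_{ij}+[E]_{ji}$.

For (ii), where $\lambda=0$, take $\mathbf x=(\mathbf e_i;\mathbf 0)$ and $\mathbf y=(\mathbf 0;\mathbf e_j)$. Then $C\mathbf x=(\mathbf 0;E^T\mathbf e_i)$, $C\mathbf y=(E\mathbf e_j;\mathbf 0)$ and $\mathbf x^TC\mathbf y=[E]_{ij}$. □

The remaining two lemmas are standard, and we include their proofs.

**Lemma 2.2.** *Let $X$ be skew-symmetric and $U$ orthogonal. Then $\|(I\pm\frac12X)^{-1}\|\le1$. The solution $\hat U$ of $(I+\frac12X)\hat U^T=(I-\frac12X)U^T$ is orthogonal, and $\|\hat U-U\|\le\|X\|$.*

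*Proof.* We have $\|(I\pm\frac12X)\mathbf z\|^2=\|\mathbf z\|^2+\frac14\|X\mathbf z\|^2$. This gives the first assertion. It also shows that $(I-\frac12X)(I+\frac12X)^{-1}$, whose factors commute, is an isometry, so $\hat U$ is orthogonal. Finally, $\hat U^T-U^T=-\frac12X(\hat U^T+U^T)$. □

We now recall the generalized Jacobians that occur in the hypotheses. For a locally Lipschitz map $\mathbf h$, the set $\partial_B\mathbf h(\mathbf x)$ consists of all limits of $\mathbf h'(\mathbf x^l)$, where $\mathbf x^l\to\mathbf x$ through points of differentiability. Let $A'$ be the linear map $\mathbf d\mapsto\sum_jd_jA_j$, and let

$$\mathcal S:=\{\mathbf c\in\mathbb R^n\mid \text{the singular values of }A(\mathbf c)\text{ are distinct and positive}\}.$$

The generalized Jacobian [9] and the relative generalized Jacobian [12] of $\mathbf f$ are

$$\partial_Q\mathbf f(\mathbf c):=\{GA'\mid G\in\partial_B\boldsymbol\sigma(A(\mathbf c))\},$$

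$$\partial_{Q|\mathcal S}\mathbf f(\mathbf c):=\{\lim_l G_l\mid G_l\in\partial_Q\mathbf f(\mathbf y^l),\ \mathbf y^l\in\mathcal S,\ \mathbf y^l\to\mathbf c\}.$$

For matrices $U,V$, define $J(U,V)\in\mathbb R^{n\times n}$ by $[J(U,V)]_{ij}:=[U^TA_jV]_{ii}$.

**Lemma 2.3.** (i) *If $\mathbf c\in\mathcal S$ and $U^TA(\mathbf c)V=\mathrm{Diag}(\boldsymbol\sigma(A(\mathbf c)))$ with $U,V$ orthogonal, then $\mathbf f'(\mathbf c)=J(U,V)$ and $\partial_Q\mathbf f(\mathbf c)=\{\mathbf f'(\mathbf c)\}$.*

(ii) *If $\partial_{Q|\mathcal S}\mathbf f(\mathbf c^*)$ contains no singular matrix, then there are $\mu,\delta_0>0$ such that $\sigma_n(\mathbf f'(\mathbf c))\ge2\mu$ for all $\mathbf c\in\mathbf B(\mathbf c^*,\delta_0)\cap\mathcal S$.*

*Proof.* (i) For $M$ near $A(\mathbf c)$, the number $\sigma_i(M)^2$ is a simple positive eigenvalue of $M^TM$. By the implicit function theorem, the $i$th columns of $U$ and $V$ extend to smooth unit singular vectors $\mathbf u_i,\mathbf v_i$ of $M$. Differentiating $\sigma_i=\mathbf u_i^TM\mathbf v_i$ and using $\mathbf u_i^Td\mathbf u_i=\mathbf v_i^Td\mathbf v_i=0$ gives $d\sigma_i=\mathbf u_i^T(dM)\mathbf v_i$. So $\boldsymbol\sigma$ is smooth near $A(\mathbf c)$, and both assertions follow.

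(ii) Otherwise there are $\mathbf y^l\in\mathcal S$ with $\mathbf y^l\to\mathbf c^*$ and $\sigma_n(\mathbf f'(\mathbf y^l))\to0$. By (i) the matrices $\mathbf f'(\mathbf y^l)$ are bounded, and any limit point is a singular element of $\partial_{Q|\mathcal S}\mathbf f(\mathbf c^*)$. □

## 3 The Newton-type method and convergence analysis

We state the method of [10] with its cases grouped by the values of the $\sigma_i^*$.

**Algorithm 1. The Newton-type method**

1. Given $\mathbf c^0$, find orthogonal $U_0,V_0$ with $U_0^TA(\mathbf c^0)V_0=\mathrm{Diag}(\boldsymbol\sigma(A(\mathbf c^0)))$.

2. For $k=0,1,2,\dots$:

   (a) Set $J_k:=J(U_k,V_k)$ and $\mathbf b^k:=\mathrm{diag}(U_k^TA_0V_k)$.

   (b) Solve $J_k\mathbf c^{k+1}=\boldsymbol\sigma^*-\mathbf b^k$.

   (c) Set $W_k:=U_k^TA(\mathbf c^{k+1})V_k$.

   (d) Define skew-symmetric $X_k,Y_k$ as follows. If $\sigma_i^*\ne\sigma_j^*$, put
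   $$[X_k]_{ij}:=\frac{\sigma_i^*[W_k]_{ji}+\sigma_j^*[W_k]_{ij}}{(\sigma_j^*)^2-(\sigma_i^*)^2},\qquad [Y_k]_{ij}:=\frac{\sigma_i^*[W_k]_{ij}+\sigma_j^*[W_k]_{ji}}{(\sigma_j^*)^2-(\sigma_i^*)^2}. \tag{3.1}$$
   If $\sigma_i^*=\sigma_j^*>0$ and $i>j$, put $[Y_k]_{ij}=-[Y_k]_{ji}:=-[W_k]_{ij}/\sigma_i^*$. All other entries are zero.

   (e) Obtain $U_{k+1},V_{k+1}$ from
   $$(I+\tfrac12X_k)U_{k+1}^T=(I-\tfrac12X_k)U_k^T,\qquad (I+\tfrac12Y_k)V_{k+1}^T=(I-\tfrac12Y_k)V_k^T. \tag{3.2}$$

Both expressions in (3.1) change sign when $i$ and $j$ are exchanged, as required. For $\sigma_i^*=0<\sigma_j^*$ they reduce to $[X_k]_{ij}=[W_k]_{ij}/\sigma_j^*$ and $[Y_k]_{ji}=-[W_k]_{ji}/\sigma_j^*$. Under (1.2), this is therefore exactly [10, Algorithm 1]. All $U_k,V_k$ are orthogonal by Lemma 2.2.

We measure the error by

$$\varepsilon_k:=\|\mathbf c^k-\mathbf c^*\|+\|E_k\|,\qquad E_k=U_k^TA(\mathbf c^*)V_k-\Sigma^* .$$

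**Lemma 3.1.** *For each $\mu>0$ there is $\gamma\ge1$, independent of $k$ and $\mathbf c^0$, with the following property. If $\varepsilon_k\le1$ and $\sigma_n(J_k)\ge\mu$, then the next iterate exists and*

$$\varepsilon_{k+1}\le\gamma\varepsilon_k^2,\qquad \|J_{k+1}-J_k\|\le\gamma\varepsilon_k .$$

*Proof.* We omit the subscript $k$ from $\varepsilon,E,X,Y$. The constants in $O(\cdot)$ depend only on $n$, the $A_j$, $\boldsymbol\sigma^*$ and $\mu$. Since $U_k,V_k$ are orthogonal, Lemma 2.1 applies to $E$.

For every $\mathbf c$ we have $J_k\mathbf c+\mathbf b^k=\mathrm{diag}(U_k^TA(\mathbf c)V_k)$. Hence step (b) gives

$$J_k(\mathbf c^{k+1}-\mathbf c^*)=-\mathrm{diag}(E). \tag{3.3}$$

By Lemma 2.1(i) and $\|J_k^{-1}\|\le1/\mu$, it follows that

$$\mathbf c^{k+1}-\mathbf c^*=O(\varepsilon^2),\qquad\text{and so}\qquad F:=W_k-\Sigma^*=E+O(\varepsilon^2). \tag{3.4}$$

The entries of $X$ and $Y$ are fixed linear combinations of off-diagonal entries of $W_k$, which are those of $F$. Thus $X,Y=O(\varepsilon)$. By Lemma 2.2, $U_{k+1}-U_k$ and $V_{k+1}-V_k$ are $O(\varepsilon)$. Since $J(\cdot,\cdot)$ is bilinear, $J_{k+1}-J_k=O(\varepsilon)$.

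It remains to bound $E_{k+1}$. The $(i,j)$ entry of $F-X\Sigma^*+\Sigma^*Y$ is $[F]_{ij}-\sigma_j^*[X]_{ij}+\sigma_i^*[Y]_{ij}$. By step (d), this equals

$$\begin{cases}0,&\text{if }\sigma_i^*\ne\sigma_j^*,\text{ or if }\sigma_i^*=\sigma_j^*>0\text{ and }i>j,\\ [F]_{ij}+[F]_{ji},&\text{if }\sigma_i^*=\sigma_j^*>0\text{ and }i<j,\\ [F]_{ij},&\text{if }i=j,\text{ or if }\sigma_i^*=\sigma_j^*=0.\end{cases} \tag{3.5}$$

Each of these is $O(\varepsilon^2)$ by (3.4) and Lemma 2.1. Therefore

$$E-X\Sigma^*+\Sigma^*Y=O(\varepsilon^2). \tag{3.6}$$

On the other hand, (3.2) gives the identity

$$(I+\tfrac12X)(\Sigma^*+E_{k+1})(I-\tfrac12Y)=(I-\tfrac12X)(\Sigma^*+E)(I+\tfrac12Y).$$

Collecting the terms that contain $\Sigma^*$ and using (3.6), we obtain

$$(I+\tfrac12X)E_{k+1}(I-\tfrac12Y)=(I-\tfrac12X)E(I+\tfrac12Y)-X\Sigma^*+\Sigma^*Y=O(\varepsilon^2).$$

So $E_{k+1}=O(\varepsilon^2)$ by Lemma 2.2. Together with (3.4), this proves the lemma. □

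We can now prove [10, Theorem 3.1]. As in [10], the matrices $J_k$ stay nonsingular because their total displacement from $J_0$ is small.

**Theorem 3.1.** *Let $\mathbf c^*\in\mathrm{cl}\,\mathcal S$ solve (1.1), and assume that all matrices in $\partial_{Q|\mathcal S}\mathbf f(\mathbf c^*)$ are nonsingular. Then there are $\delta\in(0,1)$ and $q>0$ such that, for every $\mathbf c^0\in\mathbf B(\mathbf c^*,\delta)\cap\mathcal S$, Algorithm 1 is well defined and*

$$\|\mathbf c^k-\mathbf c^*\|\le q\,\|\mathbf c^0-\mathbf c^*\|\left(\tfrac12\right)^{2^k}\qquad\text{for all }k\ge0 .$$

*In particular, $\mathbf c^k\to\mathbf c^*$ quadratically in the root sense.*

*Proof.* Take $\mu,\delta_0$ from Lemma 2.3 and then $\gamma$ from Lemma 3.1. Since

$$E_0=U_0^T\big(A(\mathbf c^*)-A(\mathbf c^0)\big)V_0+\mathrm{Diag}\big(\boldsymbol\sigma(A(\mathbf c^0))-\boldsymbol\sigma^*\big),$$

inequality (2.1) gives $\varepsilon_0\le\alpha\|\mathbf c^0-\mathbf c^*\|$, where $\alpha:=1+2\sum_{j=1}^n\|A_j\|$. Put

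$$\delta:=\min\left\{\delta_0,\ \frac1{2\alpha\gamma},\ \frac\mu{2\alpha\gamma}\right\},$$

and let $\mathbf c^0\in\mathbf B(\mathbf c^*,\delta)\cap\mathcal S$. We show by induction that

$$\gamma\varepsilon_k\le\tfrac12\qquad\text{and}\qquad\sigma_n(J_k)\ge\mu+2\gamma\varepsilon_k . \tag{3.7}$$

For $k=0$, this follows from the choice of $\delta$, because $J_0=\mathbf f'(\mathbf c^0)$ and $\sigma_n(J_0)\ge2\mu$. If (3.7) holds for $k$, then Lemma 3.1 and (2.1) give

$$\varepsilon_{k+1}\le\gamma\varepsilon_k^2\le\tfrac12\varepsilon_k,\qquad \sigma_n(J_{k+1})\ge\mu+\gamma\varepsilon_k\ge\mu+2\gamma\varepsilon_{k+1}.$$

So (3.7) holds for $k+1$. Thus $\varepsilon_{k+1}\le\gamma\varepsilon_k^2$ for all $k$, and

$$\varepsilon_k\le\varepsilon_0(\gamma\varepsilon_0)^{2^k-1}\le2\varepsilon_0\left(\tfrac12\right)^{2^k}.$$

The theorem follows with $q:=2\alpha$. □

The condition $\mathbf c^*\in\mathrm{cl}\,\mathcal S$ was not used. It only ensures that admissible initial points exist. We therefore also obtain [10, Theorems 3.2 and 3.3].

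**Theorem 3.2.** *Let $\mathbf c^*$ solve (1.1). If all matrices in $\partial_B\mathbf f(\mathbf c^*)$ are nonsingular, or all matrices in $\partial_Q\mathbf f(\mathbf c^*)$ are nonsingular, then the conclusion of Theorem 3.1 holds.*

*Proof.* It suffices to show that both sets contain $\partial_{Q|\mathcal S}\mathbf f(\mathbf c^*)$. By Lemma 2.3(i), an element of the latter set has the form $J=\lim_l\mathbf f'(\mathbf y^l)$ with $\mathbf y^l\in\mathcal S$ and $\mathbf y^l\to\mathbf c^*$. Hence $J\in\partial_B\mathbf f(\mathbf c^*)$. The derivatives $\boldsymbol\sigma'(A(\mathbf y^l))$ are bounded by (2.1), so a subsequence converges to some $G\in\partial_B\boldsymbol\sigma(A(\mathbf c^*))$. Then $J=GA'\in\partial_Q\mathbf f(\mathbf c^*)$. □

## 4 An inexact version

Let $\beta\in(1,2]$ and $\boldsymbol\sigma^*\neq\mathbf 0$. The inexact method of [10] is as follows.

**Algorithm 2. The inexact Newton-type method**

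Proceed as in Algorithm 1, but in step (b) accept any $\mathbf c^{k+1}$ for which $\mathbf r^k:=J_k\mathbf c^{k+1}+\mathbf b^k-\boldsymbol\sigma^*$ satisfies

$$\|\mathbf r^k\|\le\frac{\|\boldsymbol\sigma^k-\boldsymbol\sigma^*\|^\beta}{\|\boldsymbol\sigma^*\|^\beta},\qquad\text{where }\ \boldsymbol\sigma^k:=\mathrm{diag}(U_k^TA(\mathbf c^k)V_k).$$

The next theorem covers [10, Theorems 4.1–4.3].

**Theorem 4.1.** *Under the hypotheses of Theorem 3.1 or Theorem 3.2, there is $\delta\in(0,1)$ such that, for every $\mathbf c^0\in\mathbf B(\mathbf c^*,\delta)\cap\mathcal S$, Algorithm 2 is well defined and $\|\mathbf c^k-\mathbf c^*\|\le(\frac12)^{\beta^k}$ for all $k\ge0$. The root-convergence order is therefore at least $\beta$.*

*Proof.* Take $\mu,\delta_0$ from Lemma 2.3, and suppose that $\varepsilon_k\le1$ and $\sigma_n(J_k)\ge\mu$. Since

$$\boldsymbol\sigma^k-\boldsymbol\sigma^*=\mathrm{diag}\big(E_k+U_k^T(A(\mathbf c^k)-A(\mathbf c^*))V_k\big)=O(\varepsilon_k),$$

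equation (3.3) becomes

$$J_k(\mathbf c^{k+1}-\mathbf c^*)=\mathbf r^k-\mathrm{diag}(E_k)=O(\varepsilon_k^\beta).$$

The proof of Lemma 3.1 makes no other use of step (b). As $\varepsilon_k^2\le\varepsilon_k^\beta\le\varepsilon_k$, it applies with $O(\varepsilon^\beta)$ in place of $O(\varepsilon^2)$. It yields a constant $\gamma\ge1$ such that

$$\varepsilon_{k+1}\le\gamma\varepsilon_k^\beta,\qquad\|J_{k+1}-J_k\|\le\gamma\varepsilon_k .$$

Choose $\delta<\min\{1,\delta_0\}$ so small that $\gamma\varepsilon_0^{\beta-1}\le\frac12$ and $\gamma\varepsilon_0\le\frac\mu2$ for all admissible $\mathbf c^0$. Replace the first inequality of (3.7) by $\gamma\varepsilon_k^{\beta-1}\le\frac12$. This again gives $\varepsilon_k\le1$ and $\varepsilon_{k+1}\le\frac12\varepsilon_k$, so the same induction applies.

With $\theta:=\gamma^{1/(\beta-1)}\ge1$, we then have $\theta\varepsilon_0\le\frac12$ and $\theta\varepsilon_{k+1}\le(\theta\varepsilon_k)^\beta$ for all $k$. Hence $\varepsilon_k\le(\frac12)^{\beta^k}$. □

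## 5 Conclusions

The convergence theorems of [10] follow from one observation: the entries left over in (3.5) are those that Lemma 2.1 shows to be of second order. We end with two remarks.

First, the use of $E_k$ avoids a difficulty in [10, Section 2]. There, left and right reference matrices are orthonormalized separately and then treated as a pair that diagonalizes $A(\mathbf c^*)$. This can fail when $s\ge2$. For example, let $n=s=2$ and $A(\mathbf c^*)=I$. The reference matrices attached to orthogonal $U,V$ are then $U$ and $V$ themselves, up to column signs, and $U^TV$ need not be diagonal. The matrix $E_k$ measures this misalignment along with the other errors, so our proof needs no separate argument for it.

Second, the proof also applies to $m\times n$ matrices with $m>n$, a case left open in [10, Section 6] and treated in the later work described in [13]. Let $\Sigma^*$ be $m\times n$, let $U_k,X_k$ be $m\times m$, and put $\sigma_i^*:=0$ for $i>n$. As in [13], complete step (d) by setting $[X_k]_{ij}=-[X_k]_{ji}:=[W_k]_{ij}/\sigma_j^*$ for $i>n$ and $\sigma_j^*>0$, with the other new entries zero. Only two points need checking:

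- The matrix $C$ in Lemma 2.1 gains the eigenvalue $-\lambda$, which the definition of $g$ already covers. Part (ii) then holds, with the same proof, also for rows $i>n$.
- In those rows, the entry in (3.5) is $0$ if $\sigma_j^*>0$ and $[F]_{ij}$ if $\sigma_j^*=0$. It is thus controlled by Lemma 2.1(ii).

All other steps are unchanged, so Theorems 3.1, 3.2 and 4.1 hold for $m\ge n$ under the same hypotheses.
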